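# MESH DEPENDENCE OF PENALTY CONTINUATION IN DISCRETE CHEBYSHEV APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite penalty continuation algorithm of Pınar and Elhedhli is analyzed on the problems where it was observed to be slow: polynomial approximation with $n\ge2$ coefficients on a grid of spacing $1/m$. The function is fixed, Hölder continuous, and smooth with nonvanishing $n$th derivative inside the interval. If the Hölder exponent exceeds $1/2$, the rule of halving the active set changes reduces a fixed initial parameter $2\ln m/\ln(4/\sqrt3)+O(1)$ times. The leading constant depends on neither the function nor the degree, and for smaller exponents the same expression is a lower bound. For $n=2$ and exponent at least $1/2$, a single subproblem with parameter $m^{-3}\ll t\ll m$ needs at least of the order of $(m/t)^{1/4}$ Newton steps with exact line search, from an open set of starting points. In particular, one of the published initializations needs at least $cm^{1/4}$ steps on the square root test problem.

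*AMS subject classification:* 65K05, 65D10, 41A50.

*Key words:* $\ell_\infty$ optimization, quadratic penalty functions, continuation, Newton's method, lower bounds.

## 1 Introduction.

This paper gives iteration counts for a finite algorithm applied to the problem

$$[\mathrm{FA}]\qquad \min_{\deg p<n}\ \max_{s\in\{0,1/m,\dots,1\}}|f(s)-p(s)|.$$

Throughout, $n\ge2$ and $f$ are fixed and satisfy

$$[\mathrm H]\qquad f\in C^{0,\beta}[0,1]\cap C^{n+1}(0,1)\ \text{ for some }0<\beta\le1,\qquad f^{(n)}\neq0\ \text{ on }(0,1).$$

Pınar and Elhedhli [10], building on [6, 7, 9], solve linear $\ell_\infty$ problems by minimizing a quadratic penalty function for decreasing values of a parameter $t$. They prove finite termination but give no iteration bound. On random problems their iteration counts grow very slowly with the size. On [FA], however, their code was about ten times slower than the Barrodale–Phillips method. They attribute this in part to near degeneracy, that is, to a small least positive slack $\delta$ at the solution, and they choose a small initial value $t^0$ accordingly. Their test functions $e^s$, $\sin s$ and $\sqrt s$ all satisfy [H], with $\beta=1$, $1$ and $1/2$.

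Several neighboring questions have since been answered. Gärtner, Jaggi and Maria [2] and Mairal and Yu [8] constructed regularization paths with exponentially many pieces. These examples use specially designed data, and they do not constrain a method that skips pieces. González-Sanz and Nutz [3] determined the parameter value at which a quadratically regularized linear program becomes exact. Hintermüller and Ulbrich [5] proved a local mesh independence result for semismooth Newton methods in control constrained problems. The closest analysis we know is that of Hintermüller, Schiela and Wollner [4] for state constraints. They estimate the violation along the penalty path from its integral and its regularity, and we use the same device in (2.4). That a small penalty parameter creates narrow curved valleys is an old observation; see [1].

Our results differ from the above in that they count the iterations of the algorithm, for every function in a natural class. To our knowledge no such counts were available.

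1. Let $m^{-2}\le t^0\le cm$ and $L=\ln(m^2t^0)$. With the halving rule made precise in (2.3), the number of reductions of $t$ lies between $L/\ln(4/\sqrt3)-O(1)$ and $L/\ln2+O(1)$. The lower bound is attained whenever $\beta>1/2$. The slack $\delta$ does not enter (Theorem 3.4).

2. Let $n=2$, $\beta\ge1/2$ and $Cm^{-3}\le t\le cm$. Start at a feasible point whose slope is fixed strictly between $f(1)-f(0)$ and $f'(1-)$. Then the Newton iteration with exact line search takes $\Theta((m/t)^{1/4})$ steps merely to change the slope by a small fixed amount (Theorem 4.4).

3. For $f=\sqrt s$, $n=2$ and initialization Strategy 4 of [10], the algorithm takes at least $cm^{1/4}$ steps, whatever rule is used to reduce $t$ (Corollary 4.5).

Section 2 recalls the algorithm and describes the minimizers on a fine grid. Section 3 counts the reductions of $t$, and Section 4 the Newton steps. Arithmetic is exact throughout.

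## 2 The penalty function on a fine grid.

Let $z=(p,y)$, identified with the vector of the monomial coefficients of $p$ followed by $y$. Problem [FA] asks for the least $y$ subject to the constraints

$$\rho_z(\sigma,s):=\sigma\,(f(s)-p(s))-y\le0,\qquad \sigma=\pm1,\quad s\text{ a node}.$$

For a direction $\zeta=(q,\eta)$ put $\psi_\zeta(\sigma,s)=\sigma q(s)+\eta$, so that $\rho_{z+\zeta}=\rho_z-\psi_\zeta$. We write $\langle\phi\rangle_V=m^{-1}\sum_V\phi$, omitting $V$ when the sum is unrestricted. With $\tau=t/m$ and $\rho_+=\max(\rho,0)$, the penalty function of [10] is given by

$$F(z,t)/m=\tau y+\tfrac12\langle\rho_+^2\rangle .$$

The active set $\mathcal A(z)$ consists of the constraints with $\rho_z\ge0$. The Hessian $P$ is the matrix of the form $\sum_{\mathcal A}\psi_\zeta^2$. Positive constants $c,C$, and those implied by $O$, $\lesssim$ and $\asymp$, do not depend on $m$ or $t$.

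### 2.1 The algorithm.

A minimizer $z_t$ of $F(\cdot,t)$ is characterized by

$$\langle\rho\,\psi_\zeta\rangle_{\mathcal A}=\tau\eta\qquad\text{for all }\zeta=(q,\eta).\tag{2.1}$$

It is computed by Newton's method with an exact line search, as in [6]. When the Newton system is inconsistent, the direction is the orthogonal projection of $-\nabla F$ on the null space of $P$. This equals the projection of $-te_{n+1}$.

At $z_t$ the algorithm solves $PD=te_{n+1}$. By (2.1),

$$\langle(\rho-\psi_D)\psi_\zeta\rangle_{\mathcal A}=0\qquad\text{for all }\zeta.\tag{2.2}$$

It stops if $\rho-\psi_D$ vanishes on $\mathcal A$ and $z_t+D$ is feasible. Otherwise it selects $\epsilon\in(0,1)$, replaces $t$ by $(1-\epsilon)t$, and restarts Newton's method from $z_t+\epsilon D$.

**Case 1.** If $\rho-\psi_D$ vanishes on $\mathcal A$, then $\epsilon$ is the first value at which a new constraint becomes active.

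**Case 2.** Otherwise, let $\Delta(\epsilon)$ be the number of changes from $\mathcal A(z_t)$ to $\mathcal A(z_t+\epsilon D)$. The prescription in [10] is $\Delta(\epsilon)\approx\frac12\Delta(1)$. We take this to mean any choice with

$$\Delta(\epsilon)\ge1,\qquad|\Delta(\epsilon)-\tfrac12\Delta(1)|\le C_0,\tag{2.3}$$

where $C_0\ge2n$ is fixed.

Such a choice exists. The function $\Delta$ is nondecreasing, and its jumps are at most $2n$ because $f-p$ takes no value more than $n$ times. Also $\langle\rho-\psi_D\rangle_{\mathcal A}=0$, so some constraint leaves the active set before $\epsilon=1$.

### 2.2 The minimizers for small $t/m$.

Let $z^*=(p^*,y^*)$ give the best approximation on the whole of $[0,1]$, and let $r=f-p^*$. By [H], $r'$ has at most $n-1$ zeros in $(0,1)$, and $r''$ at most $n-2$. The alternation theorem then shows that $|r|=y^*$ at exactly $n+1$ points $0=\xi_0<\dots<\xi_n=1$, with alternating signs $\sigma_j$. By Rolle's theorem, all zeros of $r''$ lie strictly between consecutive interior points $\xi_j$. Hence $r''(\xi_j)\ne0$ for $0<j<n$, and $|r'|\ge c$ near $0$ and $1$.

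We can therefore fix disjoint closed neighborhoods $I_j$ of $\xi_j$ in $[0,1]$, and a ball $\mathcal U$ about $z^*$, such that for $z\in\mathcal U$:

- $\rho_z(\sigma,s)\le-c$ unless $\sigma=\sigma_j$ and $s\in I_j$ for some $j$;
- $-\rho_z''\asymp1$ and $|\rho_z'''|\le C$ on $I_j$, for $0<j<n$;
- on $I_0$ and $I_n$, $\rho_z$ decreases away from the endpoint at rate at least $c$.

Here and below the sign $\sigma_j$ is understood on $I_j$.

We use two simple estimates. First, suppose $p$ is bounded and $\rho_z=h>0$ at a node. By Hölder continuity, $\rho_z\ge h/2$ at $cm\min(h,1)^{1/\beta}$ nodes or more. Thus

$$\langle\rho_+^i\rangle\ge c\min(h,1)^{i+1/\beta},\qquad i=1,2.\tag{2.4}$$

Second, a nonzero $\psi_\zeta$ cannot vanish at a point of every $I_j$, since $\deg q<n$ and the signs alternate. By compactness,

$$\|\zeta\|\asymp\max_j|\psi_\zeta(s_j)|\qquad\text{uniformly for }s_j\in I_j.\tag{2.5}$$

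For a minimizer $z_t$, let $V_j$ be the set of active nodes in $I_j$. Put $\nu_j=|V_j|/m$ and $A_j=\langle\rho\rangle_{V_j}$.

LEMMA 2.1. *As $m\to\infty$ and $\tau\to0$, we have $z_t\to z^*$ and $A_j\asymp\tau$ for all $j$. The sets $V_0$ and $V_n$ have diameter $O(\tau^{1/2})$, the matrix $P$ is nonsingular, and*

$$g:=\max_jA_j/\nu_j\lesssim\tau^{\beta/(1+\beta)}.$$

PROOF. Comparison with the feasible point $z^*$ gives $y_t\le y^*$, and (2.1) with $\zeta=(0,1)$ gives $\langle\rho_+\rangle=\tau$. Hence $z_t$ is bounded, and every limit point satisfies $y\le y^*$ and $\int(|f-p|-y)_+=0$. So $z_t\to z^*$, and the nodes of $V_j$ tend to $\xi_j$.

The $n$th divided difference on the $\xi_j$ gives numbers $\lambda_j>0$ with $\sum_j\lambda_j\psi_\zeta(\xi_j)=\eta$ for all $\zeta$. In (2.1), choose $\zeta$ with $\psi_\zeta(\xi_k)=1$ for $k=j$ and $0$ otherwise. This yields $A_j=(\lambda_j+o(1))\tau$. In particular no $V_j$ is empty, so $P$ is nonsingular by (2.5).

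If $\ell$ is the last node of $V_0$, then $\rho\ge c(\ell-s)$ on $V_0$, and so $\ell^2\lesssim\tau$. The set $V_n$ is treated alike. The bound on $g$ follows from (2.4). □

Near an interior extremum the violation is almost a parabolic cap. We record its moments.

LEMMA 2.2. *Let $\rho$ be concave, with $\rho(s)=\kappa(w^2-(s-\xi)^2)+O(|s-\xi|^3)$, where $\kappa\asymp1$, $w\ge0$ is small, and $\xi$ stays away from $0$ and $1$. Suppose the set $V$ of nodes with $\rho\ge0$ is nonempty. Let $\bar s$ be its mean, $\nu=|V|/m$, and $e=w^2+1/m$. Then*

$$\nu=2w+O(e),\qquad\bar s=\xi+O(e),\qquad\langle\rho\rangle_V/\nu=\tfrac23\kappa w^2+O(we),$$

$$\langle(s-\bar s)^2\rangle_V=\tfrac23w^3+O(w^2e),\qquad\tfrac12\langle\rho^2\rangle_V=\tfrac8{15}\kappa^2w^5+O(w^4e),$$

*and $\langle\rho\,(s-\bar s)\rangle_V=O(w^3e)$.*

PROOF. The set $V$ consists of all nodes in an interval with ends $\xi\pm w+O(w^2)$. If $|V|=1$, then $w\lesssim1/m$ and the claims are immediate. Otherwise $w\gtrsim1/m$, and the first five follow by comparing sums with integrals. Since $V$ is symmetric about $\bar s$,
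$$\langle(s-\xi)^2(s-\bar s)\rangle_V=2(\bar s-\xi)\langle(s-\bar s)^2\rangle_V=O(w^3e).$$
The cubic remainder contributes $O(w^5)$, which gives the last claim. □

## 3 Counting the reductions of $t$.

In this section $m$ is large and $\tau$ is small. Until Section 3.2 we also assume $m^2t\ge K$, where $K$ is a large constant. Put

$$w=\tau^{1/3},\qquad\vartheta=\tau^{1/6}+g+(m^2t)^{-1/3}.$$

The last term equals $1/(mw)$, and $\vartheta$ is small. For $0<j<n$, let $s_j$, $\kappa_j$ and $w_j$ be the values of $\xi$, $\kappa$ and $w$ in Lemma 2.2 for $\rho_{z_t}$ on $I_j$. Since $A_j\asymp\tau$, that lemma gives $w_j\asymp w$. Hence every $\nu_j$, and the diameter of every $V_j$, is $O(w)$.

Each interior $V_j$ has at least three nodes, and $\|D\|$ will be shown to be small. By strict concavity $\rho-\psi_D$ cannot vanish on $V_j$, so the algorithm is in Case 2.

### 3.1 A single reduction.

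We first show that $D$ lowers each cap by its own mean height.

LEMMA 3.1. *We have $\|D\|\lesssim g$. The mean $\mu_j$ of $\psi_D$ on $V_j$ satisfies $\mu_j=(A_j/\nu_j)(1+O(w+g))$.*

PROOF. On $V_k$ we have $\psi_D=\mu_k+O(w\|D\|)$. By (2.5) there is a bounded $\zeta$ with $\psi_\zeta=1+O(w)$ on $V_j$ and $\psi_\zeta=O(w)$ on the other $V_k$. Then (2.2) gives

$$|A_j-\nu_j\mu_j|\lesssim w\,\langle\rho+|\psi_D|\rangle_{\mathcal A}\lesssim w\Big(\tau+\sum_k\nu_k|\mu_k|+w^2\|D\|\Big).$$

Sum over $j$ and absorb the middle term. This gives $|A_j-\nu_j\mu_j|\lesssim\tau(w+\|D\|)$, that is,
$$\mu_j=(A_j/\nu_j)(1+O(w+\|D\|)).$$
Now (2.5) yields $\|D\|\lesssim g+(g+w)\|D\|$, and both claims follow. □

In particular $z_t+\epsilon D\in\mathcal U$ for $0\le\epsilon\le1$. For $0<j<n$ define $b_j=-\psi_D'(s_j)/(2\kappa_j)=O(g)$ and

$$R_j(\epsilon)=\big(w_j^2(1-\tfrac23\epsilon)+\epsilon^2b_j^2\big)^{1/2},\qquad\Lambda_j(\epsilon)=\max\{\epsilon|b_j|,\ w_j-R_j(\epsilon)\}.$$

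Let $\Lambda=\sum_{0<j<n}\Lambda_j$. If $|b_j|\le w_j/3$, then $R_j(1)\le\frac23w_j$. So in all cases $\Lambda_j(1)\ge\max\{|b_j|,w_j/3\}$.

LEMMA 3.2. *Uniformly for $0\le\epsilon\le1$,*
$$\Delta(\epsilon)=2m\Lambda(\epsilon)+O(\vartheta\,m\Lambda(1)).$$

PROOF. Fix an interior $j$ and put $u=s-s_j$. Then
$$\psi_D=\psi_D(s_j)-2\kappa_jb_ju+O(gu^2).$$
Averaging over $V_j$ and using Lemmas 2.2 and 3.1, we get
$$\psi_D(s_j)=\tfrac23\kappa_jw_j^2+O\big(\vartheta w(w+|b_j|)\big).$$
Since $R_j\asymp w+\epsilon|b_j|\lesssim\vartheta$, it follows that

$$\rho-\epsilon\psi_D=\kappa_j\big(R_j^2-(u-\epsilon b_j)^2\big)+O(\vartheta R_j^2)\qquad\text{for }|u|\le3R_j.$$

By concavity, the active interval in $I_j$ has ends $u=\epsilon b_j\pm R_j+O(\vartheta R_j)$.

The intervals $[-w_j,w_j]$ and $[\epsilon b_j-R_j,\epsilon b_j+R_j]$ both contain $0$. Their symmetric difference therefore has length $2\max\{\epsilon|b_j|,|R_j-w_j|\}$. This equals $2\Lambda_j(\epsilon)$, because $R_j-w_j\le\epsilon|b_j|$. Passing from lengths to numbers of nodes costs $O(1)=O(\vartheta mw)$.

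It remains to bound the changes at the endpoints. Let $\ell$ be the last node of $V_0$. For $s\in I_0$ with $s\ge3(\ell+1/m)$ we have $\rho\le-cs$. We also have $\psi_D\ge-Cgs$ there, since $\mu_0>0$. Such nodes stay inactive. So $I_0$, and likewise $I_n$, contributes $O(1+m\tau^{1/2})=O(\vartheta mw)$ changes. □

The numbers $b_j$ depend on $f$, but their effect is confined within universal limits. Put

$$\Phi(\epsilon)=\frac{1-\sqrt{1-2\epsilon/3}}{1-1/\sqrt3}.$$

LEMMA 3.3. *For $0\le\epsilon\le1$ we have $\Phi(\epsilon)\le\Lambda(\epsilon)/\Lambda(1)\le\epsilon$. Moreover, $\Lambda(\epsilon)/\Lambda(1)=\Phi(\epsilon)+O(g/w)$.*

PROOF. The second assertion follows from $b_j=O(g)$. For the first, it suffices to treat one $\Lambda_j$. Scale so that $w_j=1$, and write $B=|b_j|$ and $R=R_j$. Note that
$$R^2-(1-\epsilon B)^2=2\epsilon(B-\tfrac13).$$

If $B\ge\frac13$, then $\Lambda_j=\epsilon B$. The ratio is $\epsilon$, and $\Phi(\epsilon)\le\epsilon$ by convexity.

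If $B<\frac13$, then $\Lambda_j=1-R$. This is convex, since $R^3R''=B^2-\frac19$, and the upper bound follows. For the lower bound,
$$\frac{1-R(\epsilon)}{1-R(1)}=\epsilon\,\frac{\frac23-\epsilon B^2}{\frac23-B^2}\cdot\frac{1+R(1)}{1+R(\epsilon)}\ \ge\ \epsilon\,\frac{1+R(1)}{1+R(\epsilon)}.$$
Let $R_0(\epsilon)=\sqrt{1-2\epsilon/3}$. Both $R$ and $R_0$ decrease, so $R-R_0=\epsilon^2B^2/(R+R_0)$ is nonnegative and nondecreasing. The right side above is therefore at least $\epsilon(1+R_0(1))/(1+R_0(\epsilon))=\Phi(\epsilon)$. □

By (2.3) and Lemma 3.2, the chosen $\epsilon$ satisfies $\Lambda(\epsilon)/\Lambda(1)=\frac12+O(\vartheta)$. We have $\Phi'\ge c$, and $\Phi(\epsilon)=\frac12$ exactly when $\epsilon=1-\sqrt3/4$. Lemma 3.3 thus gives

$$\frac{\sqrt3}4-C\vartheta\le\frac{t_{\rm next}}t\le\frac12+C\vartheta,\qquad\frac{t_{\rm next}}t=\frac{\sqrt3}4+O\Big(\vartheta+\frac gw\Big).\tag{3.1}$$

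### 3.2 The total count.

THEOREM 3.4. *Assume* [H] *and the rule* (2.3). *There are $c,C>0$ such that, for all large $m$ and $m^{-2}\le t^0\le cm$, the number $N$ of reductions of $t$ satisfies*

$$\frac{\ln(m^2t^0)}{\ln(4/\sqrt3)}-C\ \le\ N\ \le\ \frac{\ln(m^2t^0)}{\ln2}+C.$$

*If $\beta>1/2$, then*

$$\Big|N-\frac{\ln(m^2t^0)}{\ln(4/\sqrt3)}\Big|\le C.$$

PROOF. While $m^2t\ge K$, the values of $t$ decrease geometrically by (3.1). The error $\vartheta$ is bounded by a sum of positive powers of $\tau$ and of $1/(m^2t)$. Its sum over these reductions is therefore $O(1)$. If $\beta>1/2$, the same is true of $g/w\lesssim\tau^{\beta/(1+\beta)-1/3}$. This phase, if it occurs, ends with $K/3\le m^2t<K$. Taking logarithms in (3.1) gives the stated counts for it.

It remains to show that only $O(1)$ reductions are made with $m^2t<K$. Fix one such $t$, let $t'$ be another, and put $\zeta=z_{t'}-z_t$. Since $\sum\rho_+=t$, no violation at $z_t$ exceeds $t$, and similarly for $t'$. Hence $\psi_\zeta\ge-t'$ at nodes active for $t$, and $\psi_\zeta\le t$ at nodes active for $t'$. So each $I_j$ contains a point where $|\psi_\zeta|\le K/m^2$, and (2.5) gives $\|\zeta\|\lesssim m^{-2}$.

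Consequently, every constraint active for some such $t'$ satisfies $\rho_{z_t}\ge-Cm^{-2}$. All nodes satisfy $\rho_{z_t}\le Km^{-2}$. By the concavity and monotonicity properties of Section 2.2, only $O(1)$ constraints meet both bounds. Thus only $O(1)$ active sets can occur.

None of them occurs twice. If $\mathcal A(z_{t'})=\mathcal A(z_t)$ with $t'<t$, then (2.1) gives $z_{t'}=z_t+(1-t'/t)D$, and the active set is constant on the segment between the two points. In both Case 1 and Case 2 the active set at $z_t+\epsilon D$ differs from $\mathcal A(z_t)$. Hence $t_{\rm next}<t'$. □

All the initializations in [10] keep $t^0$ between two positive constants as $m\to\infty$. For $e^s$ and $\sin s$, and every fixed $n\ge2$, we conclude that

$$N=\frac{2\ln m}{\ln(4/\sqrt3)}+O(1),\qquad\frac2{\ln(4/\sqrt3)}=2.389\ldots$$

We add three remarks.

*The slack $\delta$ does not govern the count.* Take $n=2$, $m$ odd and $f=s^2+\omega s^3$ with $0\le\omega\le1$. All estimates above are uniform on this compact family. For small $\omega>0$, one of the two middle nodes is extremal at the solution, and the other has slack $\omega(1-m^{-2})/(4m)$. So $\delta\to0$ as $\omega\to0$, while $N$ changes by a bounded amount.

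*The order of $N$ does not depend on our reading of the rule.* Suppose that, for $m^2t\ge K$, the fraction $\Delta(\epsilon)/\Delta(1)$ is only known to lie in a fixed compact subinterval of $(0,1)$. Lemmas 3.2 and 3.3 still keep $t_{\rm next}/t$ away from $0$ and $1$, so $N\asymp\ln m$ for fixed $t^0$.

*The factor $1/2$ in (3.1) is also attained.* Take $f=s^\beta$ with $\beta<1/2$, $t=1$ and $m\to\infty$. Then $\nu_0\lesssim\tau^{1/(1+\beta)}$, so $A_0/\nu_0\gg w$, whereas the other $A_j/\nu_j$ are $o(w)$. By Lemma 3.1, $D/g$ tends to the direction $(q,\eta)$ whose $\psi$ is $1$ at $\xi_0$ and $0$ at the other $\xi_j$. Since $\sigma_0=\sigma_2$, $q$ is not constant, so $q'$ cannot vanish at all $n-1$ interior points. Hence $\max_j|b_j|/w\to\infty$, $\Lambda(\epsilon)/\Lambda(1)\to\epsilon$, and $t_{\rm next}/t\to\frac12$.

## 4 Counting the Newton steps.

Theorem 3.4 might suggest saving work by starting with a small $t^0$. We now show that the first subproblem can then cost a power of $m$.

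Let $n=2$ and $\beta\ge1/2$. Changing the signs of $f$ and $p$ does not affect the algorithm, so we assume $f''>0$. Write $k$ for the slope of $p$. Fix $\bar k$ with $f(1)-f(0)<\bar k<f'(1-)$; constants may now depend on $\bar k$. For $k$ near $\bar k$, define $\xi=\xi(k)\in(0,1)$ by $f'(\xi)=k$, and put $\kappa=f''(\xi)/2$.

The constraints require the graph of $f$ to lie between the parallel lines $p-y$ and $p+y$. Their violations
$$\rho_1=p-y-f,\qquad\rho_2=f-p-y$$
are concave and convex, respectively. Put $H=\max\rho_1=\rho_1(\xi)$ and $G=\rho_2(0)$.

From now on $V_i$ is the set of nodes with $\rho_i\ge0$ at the current iterate, and $\bar s_i$ is its mean, taken as $0$ if $V_i$ is empty. Let

$$\nu_i=|V_i|/m,\qquad A_i=\langle\rho_i\rangle_{V_i},\qquad S_i=\langle(s-\bar s_i)^2\rangle_{V_i},\qquad E_i=\tfrac12\langle\rho_i^2\rangle_{V_i}.$$

For a large constant $M$, put

$$W=\tau^{1/4},\qquad\bar E=MW^5,\qquad\Omega=\bar E^{1/5}=M^{1/5}W.$$

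Until Theorem 4.4, the constants $c,C$ do not depend on $M$. The symbol $o(\cdot)$ refers to $W\to0$ and $mW\to\infty$ with $M$ fixed. We shall show that the iterates cannot leave the region where $E_1$ and $E_2$ are $O(\bar E)$, and that in this region the slope moves by $O(MW)$ per step.

### 4.1 The search directions.

LEMMA 4.1. *Let $k$ be near $\bar k$, $E_1\le\bar E$ and $E_2\le3\bar E$. Then $H\le C\Omega^2$ and $G_+=o(W)$. The set $V_2$ is empty or an initial segment of the grid of length $o(W)$, and $\langle s^2\rangle_{V_2}\le CE_2$.*

PROOF. If $H/\Omega^2$ were large, then $\rho_1\ge H/2$ for $|s-\xi|\le\Omega$, giving $E_1>\bar E$. By (2.4), $G_+\lesssim\bar E^{1/4}=o(W)$. Convexity and $k>f(1)-f(0)$ give $\rho_2(s)\le G-cs$, which bounds the length of $V_2$.

Let $\ell$ be the last node of $V_2$. Since $\rho_2(\ell)\ge0$ and $\rho_2(1)\le-c$, convexity gives $\rho_2\ge c(\ell-s)$ on $[0,\ell]$. Hence $E_2\gtrsim\langle(\ell-s)^2\rangle_{V_2}=\langle s^2\rangle_{V_2}$. □

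Thus Lemma 2.2 applies to $\rho_1$ whenever $V_1\ne\emptyset$, with $w\lesssim\Omega$ and $e=o(W)$.

Describe a displacement from $z$ to $\hat z$ by the decrease $v$ of the slope and two numbers $a_1,a_2$:

$$\hat\rho_1=\rho_1+a_1-v(s-\bar s_1),\qquad\hat\rho_2=\rho_2+a_2+v(s-\bar s_2).$$

Since $\rho_1+\rho_2=-2y$,
$$2(y-\hat y)=a_1+a_2+v(\bar s_1-\bar s_2).\tag{4.1}$$

At a point as in Lemma 4.1 there are four kinds of step. In the first three, $P$ has a null vector with $\eta\neq0$. The Newton system is then inconsistent, and the projection of $-e_3$ is used.

**(a)** $V_1=\emptyset$, or $V_2=\emptyset$ and $|V_1|\ge2$. The direction is $(0,0,-1)$ or $(\pm1,0,-1)$; this includes the case $V_2=\{0\}$. Thus $v=0$, and only the lines without active nodes move. The line search ends when the moving line has $A_i=\tau/2$, or when $A_1+A_2=\tau$ if both move.

**(b)** $|V_1|=1$ and $V_2=\emptyset$. The direction is $-(1,\bar s_1,1+\bar s_1^2)$. So $v>0$, $a_1=0$ and $0<a_2\le Cv$.

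**(c)** $|V_1|=|V_2|=1$. Here $v>0$ and $a_1=a_2=0$.

**(d)** In the remaining cases $P$ is nonsingular, and it is diagonal in the coordinates $(a_1,a_2,v)$. For step length $\alpha$,

$$a_i=\alpha\,\frac{\tau/2-A_i}{\nu_i},\qquad v=\alpha\,\frac{\frac\tau2(\bar s_1-\bar s_2)+\langle\rho_1(s-\bar s_1)\rangle_{V_1}-\langle\rho_2(s-\bar s_2)\rangle_{V_2}}{S_1+S_2}.\tag{4.2}$$

By Lemmas 2.2 and 4.1 and the Cauchy–Schwarz inequality, the last numerator is $\tau\xi/2+o(\tau)$. Also $S_2\lesssim\bar E=o(W^3)$. Writing $H=\kappa w^2$, we obtain
$$\frac{A_1}{\nu_1}(S_1+S_2)=\tfrac49\kappa w^5+o(W^5)=\frac{5E_1}{6\kappa}+o(W^5).$$
Hence in cases (b)–(d) we have $v>0$ and

$$-\frac{a_1}v\le\frac{5E_1}{3\kappa\xi\tau}+o(W).\tag{4.3}$$

If $E_1\ge\bar E/100$, then (4.3) is an equality, because we are in case (d) and $\tau/\nu_1=o(W^2)$. Finally, in cases (b)–(d) with $v=O(MW)$, maximizing $\hat\rho_1$ gives

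$$\hat H=H+a_1+\frac{v^2}{4\kappa}+o(W^2).\tag{4.4}$$

### 4.2 An invariant region.

Suppose that $z$ and $\hat z$ both satisfy the hypotheses of Lemma 4.1, with $a_2\le0$ and $0\le v\le1$. Then $\hat\rho_2\le\rho_2+vs$. The last bound of that lemma gives $\hat E_2^{1/2}\le E_2^{1/2}+Cv\bar E^{1/2}$, and so

$$\hat E_2\le E_2+C_1v\bar E.\tag{4.5}$$

Fix a small $\gamma\le1/(8C_1)$, and put $\theta(k)=3-C_1(k-\bar k+3\gamma)$. Call $z$ *calm* if

$$\bar k-3\gamma\le k\le\bar k+\gamma,\qquad E_1<\bar E,\qquad E_2<\theta(k)\bar E.$$

For these slopes, $\frac52\le\theta(k)\le3$. In the next two lemmas $M$ is sufficiently large, and then $W$ and $1/(mW)$ are sufficiently small.

LEMMA 4.2. *A step from a calm point with $k\ge\bar k-2\gamma$ ends at a calm point, and $0\le v<7MW/\xi$.*

PROOF. In case (a), a line that moves ends with $A_i\le\tau$. By (2.4) its violations are $O(\tau^{1/3})$, so $E_i\lesssim\tau^{4/3}=o(\bar E)$.

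In the other cases, suppose the claim fails. Let $\hat z$ be the first point of the step at which
$$v=7MW/\xi,\qquad\text{or}\qquad\hat E_2=\theta(k-v)\bar E,\qquad\text{or}\qquad\hat E_1=\bar E.$$
Lemma 4.1 applies at $\hat z$. We exclude the three events in turn.

*The first event.* Since $H\ge0$ and $\hat H\le C\Omega^2$, (4.3) and (4.4) give

$$v\le\frac{20E_1}{3\xi\tau}+C\Omega<\frac{7MW}\xi.\tag{4.6}$$

*An inequality from the line search.* Put $T_i=\langle(\hat\rho_i)_+(\hat\rho_i-\rho_i)\rangle$. The point $\hat z$ is not beyond the minimizer on the ray, so $T_1+T_2\le\tau(y-\hat y)$.

In case (b), (4.4) gives $v\le C\Omega$, so $y-\hat y\le C\Omega$. In cases (c) and (d) we have $a_1\le C\Omega^2$ by (4.4). We also have $a_2=\hat G-G+v\bar s_2\le o(W)$, since $G\ge0$. So (4.1) gives $y-\hat y\le\xi v/2+o(W)$. Using (4.6) and $\tau\Omega=M^{-4/5}\bar E$, we find in all three cases

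$$T_1+T_2\le\tfrac{10}3E_1+\tfrac1{10}\bar E.\tag{4.7}$$

On the other hand, the Cauchy–Schwarz inequality gives

$$T_i\ge2\hat E_i-2(E_i\hat E_i)^{1/2}\ge-\tfrac12E_i.\tag{4.8}$$

*The second event.* If $a_2\le0$, then (4.5) gives $\hat E_2<\theta(k-v)\bar E$, so the event does not occur. If $a_2>0$, then $A_2<\tau/2$, so $E_2\le G_+\tau/4=o(\bar E)$. The event would give $T_2\ge(5-o(1))\bar E$ by (4.8). But (4.7) and (4.8) give
$$T_2\le(\tfrac{10}3+\tfrac1{10}+\tfrac12)\bar E<4\bar E.$$

*The third event.* Suppose $\hat E_1=\bar E$. By (4.7) and (4.8),
$$T_1\le\tfrac{10}3E_1+\tfrac85\bar E<5\bar E.\tag{4.9}$$
If $E_1<\bar E/100$, then (4.8) gives $T_1\ge\frac95\bar E$, contradicting the first inequality in (4.9).

So $E_1\ge\bar E/100$, and (4.3) is an equality. Consider the point of the ray at which the slope has decreased by $v_0=E_1/(\xi\tau)\ge MW/100$. By (4.4), the maximum of $\rho_1$ there is
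$$H-(\tfrac53-\tfrac14)v_0^2/\kappa+o(W^2).$$
This is negative for large $M$, so $E_1$ vanishes at that point. As $E_1$ is convex along the ray and starts below $\bar E$, we must have $v>v_0$.

The nodes of $\hat V_1$ lie within $C\Omega$ of $\xi(k-v)$, and hence at distance at least $cMW$ from $\xi(k)$. At these nodes $\rho_1\le-cM^2W^2$. Since $\hat A_1\ge2\hat E_1/\hat H\ge c\bar E/\Omega^2$, we obtain
$$T_1\ge cM^2W^2\hat A_1\ge cM^{8/5}\bar E.$$
This contradicts (4.9) for large $M$. □

The next lemma shows that $W$ is the true speed of the iteration.

LEMMA 4.3. *Of any three consecutive steps between calm points, at least one has $v\ge c_1\tau/\Omega^3$, where $c_1>0$ is a constant.*

PROOF. Call a step *short* if $v<c_1\tau/\Omega^3$, and call line $i$ *loaded* if $A_i\ge\tau/2$. There are only two lines. It therefore suffices to show that a short step increases the number of loaded lines. This is clear in case (a).

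In the other cases we use $\hat A_i\ge A_i+\nu_ia_i$. In case (d), $S_1+S_2\lesssim\Omega^3$, so for small $c_1$ a short step has $\alpha\le1$ by (4.2). Then $\hat A_i\ge(1-\alpha)A_i+\alpha\tau/2$. In cases (b) and (c) we have $a_i\ge0$. Thus loaded lines stay loaded.

At the end of the step, $T_1+T_2=\tau(y-\hat y)$. By (4.1) this reads

$$\sum_{i=1}^2\Big(\hat A_i-\frac\tau2\Big)a_i=v\Big[\frac\tau2(\bar s_1-\bar s_2)+\langle(\hat\rho_1)_+(s-\bar s_1)\rangle-\langle(\hat\rho_2)_+(s-\bar s_2)\rangle\Big].$$

If $\hat V_1$ is nonempty, its mean is within $Cv+o(W)$ of $\bar s_1$, and $\hat A_1\lesssim\Omega^3$. By Lemma 2.2, the second term in the bracket is $O(v\Omega^3)+o(\tau)$. By Lemma 4.1, the last term, with its sign, is at least $-C\bar E=-o(\tau)$. So the bracket is positive for small $c_1$.

Now $a_i<0$ occurs only for a loaded line, and the corresponding term on the left is nonpositive. Hence some line has $a_i>0$ and $\hat A_i>\tau/2$. A line with $a_i>0$ was not loaded before the step. □

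No calm point minimizes $F$, because the direction is nonzero in each of the cases (a)–(d). With $M$ now fixed, the slope never increases. It decreases by $O(W)$ in every step, and by at least $cW$ in every three. The conditions on $W$ and $mW$ amount to $Cm^{-3}\le t\le cm$. This proves the following theorem, which we state for convex and concave $f$ together.

THEOREM 4.4. *Let $n=2$, let $f$ satisfy* [H] *with $\beta\ge1/2$, and let $\bar k$ lie strictly between $f(1)-f(0)$ and $f'(1-)$. There are $\gamma,c,C>0$ for which the following holds whenever $Cm^{-3}\le t\le cm$.*

*Start the Newton iteration with exact line search at a point whose slope is within $\gamma$ of $\bar k$. Suppose that this point is feasible or, more generally, satisfies $\frac12\sum\rho_+^2\le t\,(t/m)^{1/4}$. Then the number of steps until the slope first differs from $\bar k$ by more than $2\gamma$ lies between*

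$$c\,(m/t)^{1/4}\qquad\text{and}\qquad C\,(m/t)^{1/4},$$

*and the iteration does not terminate earlier.*

For example, the choice $t^0=m^{-2}$ leaves only $O(1)$ reductions by Theorem 3.4. From these starting points it costs at least $cm^{3/4}$ Newton steps.

### 4.3 A test problem with a published initialization.

The starting points of [10] are infeasible, but one step can bring them within the scope of Theorem 4.4. For $n=2$, Strategy 4 of [10] takes the least squares line as $p^0$, the lower quartile of the absolute residuals as $y^0$, and $t^0=0.2\,y^0$.

COROLLARY 4.5. *Let $f=\sqrt s$ and $n=2$. For all large $m$, the algorithm with Strategy 4 and exact line search takes at least $cm^{1/4}$ Newton steps before the first reduction of $t$.*

PROOF. As $m\to\infty$, $p^0$ tends to $\frac4{15}+\frac45s$, whose residual is $\frac{11}{240}-\frac45(\sqrt s-\frac58)^2$. Solving for the quartile gives
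$$y^0\to\tfrac1{25}\sqrt{263/1200}=0.018726\ldots$$
So $t^0\asymp1$ and $\tau\to0$. The limiting active sets and their moments are as follows, rounded to five decimals.

| line | active set | mean $\bar s$ | mean of $f$ | $\int(s-\bar s)^2$ | $\int(s-\bar s)f$ |
|---|---|---|---|---|---|
| $p-y$ | $[0,0.11623]\cup[0.82642,1]$ | 0.57027 | 0.66330 | 0.05147 | 0.04387 |
| $p+y$ | $[0.19441,0.65460]$ | 0.42451 | 0.64307 | 0.00812 | 0.00638 |

The first Newton point tends to the least squares fit of two parallel lines on these sets. To four decimals, the limiting ray has

$$k=0.8+0.0433\alpha,\qquad(p-y)(0)=0.2479-0.0656\alpha,\qquad(p+y)(0)=0.2854-0.0003\alpha.$$

In particular $y$ increases along the ray.

Let $\alpha_m$ be the step length at which $(p-y)(0)=0$. It tends to a limit near $3.78$, where the slope is $\bar k\approx0.964$. This slope lies strictly between $f'(1)=\frac12$ and $f(1)-f(0)=1$. For large $m$ the point at $\alpha_m$ is feasible. Indeed $ks\le\sqrt s$, and the upper intercept, about $0.284$, exceeds $\max(\sqrt s-ks)=1/(4k)\approx0.259$.

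The line search therefore stops at some $\alpha\le\alpha_m$. Let $h\asymp\alpha_m-\alpha$ be the violation at $s=0$ there. Comparing $F$ at $\alpha$ and at $\alpha_m$, and using (2.4), we get
$$ch^4\le\tfrac12\langle\rho_+^2\rangle\le C\tau h.$$
Hence $h\lesssim\tau^{1/3}$ and $\frac12\langle\rho_+^2\rangle\lesssim\tau^{4/3}=o(\tau^{5/4})$. The slope after the first step thus tends to $\bar k$, and Theorem 4.4 applies from that point. □

## 5 Conclusions.

Under [H], the finite termination theorem of [10] cannot be improved to a mesh independent bound for its initializations. The halving rule needs a logarithmic number of reductions, with a universal leading constant when $\beta>1/2$. The cause is the parabolic shape of the error curve at its interior extrema, and further shrinking of the smallest slack need not add to the cost.

The Newton iteration can be far more expensive. For straight-line fits from the starting points of Theorem 4.4, a small $t^0$ exchanges a logarithmic saving for a cost of order at least $(m/t^0)^{1/4}$. This argues for letting $t^0$ grow with $m$.

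Our results are asymptotic in $m$ for fixed $f$ and $n$, and they do not predict running times on the small grids used in [10]. The upper bound in Theorem 4.4 covers only the phase described there. We have not proved a power lower bound for $n\ge3$, nor for the other initializations of [10].
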